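\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Backlash, Drifting Standards, and Stable Effort:\\ A Short Proof of the Khan--Wright Threshold Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social media platform pays for content moderation, while the harm that moderation prevents falls on others. Khan and Wright model the regulation of such a platform as a discounted Markov decision process in which the platform must meet a public standard of effort. The standard takes finitely many values, drifts downward in quiet periods, and jumps to its highest value after a harmful event. The cost of effort is increasing and strictly convex, and the probability of harm is decreasing and convex. Their main theorem says that the optimal effort is the larger of the current standard and a constant threshold, and it identifies that threshold. We give a short, self-contained proof of the full theorem. The key step is that a platform facing the lowest standard can copy the effort made under any other standard, so no state is worth more than the lowest one. The sign of a single derivative then settles every state. The proof uses no induction over states and no comparison of the payoffs of different thresholds. It also shows that the optimal policy is unique.
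\end{abstract}

\section{Introduction}
\label{sec:intro}

Rules against online disinformation wear out as its authors learn to evade them, and they are tightened when something goes badly wrong. A platform that anticipates this cycle has a reason to do more than the current rule demands: extra effort postpones the next harmful event, and with it the next period of expensive compliance.

Khan and Wright \cite{KW} turn this reasoning into a theorem. In their model, the platform follows a falling standard down to a certain level $\hat e$ and then holds its effort at $\hat e$, however far the standard continues to fall. This result underlies their conclusion that a regulator has to overreact to harm in order to sustain socially optimal effort.

The delicate part of the theorem concerns standards above $\hat e$, where one must show that the platform does no more than comply. The incentive to take care grows with what the platform stands to lose from a backlash. It is therefore enough to know that the platform has the most to lose at the lowest standard. This is not automatic, since a higher standard forces care and can make a policy more valuable. We show that it follows in one line once the effort chosen at the lowest standard is known to admit no profitable one-period deviation.

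Section~\ref{sec:related} compares this argument with earlier work, and Section~\ref{sec:model} sets out the assumptions on cost and harm. Section~\ref{sec:formal} defines the Markov decision process (MDP), with finitely many standards and a discounted objective, and states the theorem. It also shows that the same policy remains optimal when the platform may violate the standard, provided that the expected fine covers the cost saved.

\section{Background and Related Work}
\label{sec:related}

\subsection{The Original Proof}
The model, the theorem, and the formula for $\hat e$ are due to Khan and Wright \cite{KW}; the same study is the subject of Khan's thesis \cite{Khan}. We compare with the proof in \cite{KW}, and we know of no shorter earlier one. That proof prepares two lemmas. One compares two efforts through a ratio of secant slopes. The other shows, by induction and geometric series, that states below a threshold have equal values. Four kinds of deviation are then excluded in turn. The last kind, extra effort at a standard above $\hat e$, is handled through an auxiliary argument that no larger threshold is better.

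We keep their plan of checking one-period deviations from the proposed policy, using a first-order condition at $\hat e$. We also use their observation about equal values, which we reprove by stopping at the first harmful event. Our contribution is inequality~\eqref{eq:copy}, which removes the auxiliary argument and lets one derivative replace all the secant comparisons. No result of \cite{KW} is assumed.

\subsection{Threshold Policies in Dynamic Programming}
The test for optimality in Lemma~\ref{lem:bellman} is classical \cite{Blackwell,Puterman}; the telescoping proof that we include is the one behind the performance difference lemma \cite{KL}. The device of bounding a maximum $M$ by $\gamma M$ is the usual contraction argument for discounted problems. Threshold structure is commonly derived by showing that value iteration preserves monotonicity; Avrachenkov, Piunovskiy, and Zhang \cite{APZ} give a recent example for a different model with restarts. Our proof of the theorem needs only the location of the largest value of a single policy.

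\subsection{Enforcement That Depends on the Past}
Cohen \cite{Cohen} studies stochastic harm as a principal-agent problem. Harrington \cite{Harrington} shows that the threat of moving a firm to a stricter regime can secure compliance that current fines would not. Backlash plays a similar role here.

\section{Modeling Effort and Harm}
\label{sec:model}

In each period the platform chooses an effort $e$ from an interval $A\subseteq[0,\infty)$ containing $0$. It pays $c(e)$, and harm occurs with probability $h(e)\in(0,1]$. As in \cite{KW}, both functions are twice differentiable, with
\[
c'>0,\qquad c''>0,\qquad h'<0,\qquad h''\ge 0 .
\]
The platform discounts the future by a factor $\gamma\in(0,1)$. It does not pay for the harm itself, which affects it only through the public standard.

\section{Formal Model}
\label{sec:formal}

A state is the effort currently required by the standard. The states form a finite set $S\subset A$ with least element $e_0$ and greatest element $e_h$. Write $\chi(s)$ for the state immediately below $s$, with $\chi(e_0)=e_0$. The following are the assumptions of \cite{KW}.

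\begin{assump}[Compliance]
\label{as:comply}
In state $s$ the platform chooses an effort $e\ge s$ and receives reward $-c(e)$.
\end{assump}

\begin{assump}[Backlash and drift]
\label{as:move}
If harm occurs, the next state is $e_h$. Otherwise it is $\chi(s)$ with probability $g(s)\in[0,1]$ and $s$ with probability $1-g(s)$.
\end{assump}

A \emph{policy} $\pi$ assigns a permitted effort to each state, and $v_\pi(s)$ is its expected discounted reward from $s$. The value of exerting $e$ once and following $\pi$ afterwards is
\begin{equation}
\label{eq:q}
q_\pi(s,e)=-c(e)+\gamma\bigl[h(e)\,v_\pi(e_h)+(1-h(e))\,d_\pi(s)\bigr],
\end{equation}
where
\[
d_\pi(s)=g(s)\,v_\pi(\chi(s))+(1-g(s))\,v_\pi(s).
\]
Thus $v_\pi(s)=q_\pi(s,\pi(s))$. A policy is \emph{optimal} if no strategy, even a randomized or history-dependent one, earns more from any state.

\textbf{Proofs appear in the appendix.}

\subsection{Optimal Effort Under a Binding Standard}

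\begin{definition}
The \emph{threshold strategy} $\pi^\tau$ is the policy $\pi^\tau(s)=\max\{\tau,s\}$.
\end{definition}

The only general fact about MDPs that we need is Bellman's criterion.

\begin{restatable}{lemma}{bellman}
\label{lem:bellman}
If $\pi(s)$ maximizes $q_\pi(s,\cdot)$ over the permitted efforts in every state $s$, then $\pi$ is optimal. If each maximizer is unique, then no other policy is optimal.
\end{restatable}

We can now state Theorem~1 of \cite{KW}. Let $s^{-1}(e)$ denote the greatest state not exceeding $e$.

\begin{restatable}{thm}{mainthm}
\label{thm:main}
Under the conditions of Section~\ref{sec:model} and Assumptions~\ref{as:comply} and~\ref{as:move}, the unique optimal policy is $\pi^{\hat e}$, where
\[
\hat e=\sup\left\{e\in[e_0,e_h]\;\middle|\;
q_{\pi^e}(s^{-1}(e),e)-q_{\pi^e}(e_h,\pi^e(e_h))\ge-\frac{c'(e)}{\gamma h'(e)}\right\},
\]
and $\hat e=e_0$ if this set is empty.
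\end{restatable}

Khan and Wright write the range as $[0,e_h]$. Nothing is lost by starting at $e_0$: below it $s^{-1}$ is undefined, and all thresholds up to $e_0$ give the same policy. They leave the empty set undiscussed. That case does arise for small $\gamma$, and the platform then simply complies.

The central step of the proof is that $e_0$ has the largest value under $\pi^{\hat e}$. This can fail for other thresholds. Take $S=\{0,\frac12,1\}$, $g\equiv0$, $\gamma=\frac23$, $c(e)=e+e^2$, and $h(e)=16^{-e}$. Under $\pi^0$ the three states have values $-4$, $-\frac72$, and $-6$. The step must therefore use the choice of $\hat e$, and it does so through the best response at $e_0$.

\subsection{Optimal Effort When Violations Are Fined}

In \cite{KW}, compliance is motivated by fines that make it the best choice within a single period. One may prefer to keep those fines in the MDP and allow efforts below the standard. The optimal policy survives this change.

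\begin{restatable}{prop}{fines}
\label{prop:fines}
Replace Assumption~\ref{as:comply} by allowing every $e\in A$ in state $s$, with reward $-c(e)-f(s,e)$. Suppose that the expected fine satisfies $f(s,e)=0$ for $e\ge s$ and $f(s,e)\ge c(s)-c(e)$ for $e<s$. Then the policy $\pi^{\hat e}$ of Theorem~\ref{thm:main} is still optimal.
\end{restatable}

A violation saves nothing today and makes a backlash more likely. The proof checks, again by copying, that a backlash is never welcome.

\section{Conclusions}
\label{sec:conclusion}

The threshold theorem comes down to a comparison between the marginal cost of preventing harm and the value lost in a backlash. At and below the threshold, that loss is the same in every state, so the platform chooses the same effort. Above the threshold the loss is no larger, so the platform has no reason to exceed a standard that is already higher than that effort.

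\subsection{Future Work}
The proof relies on harm always leading to the same state, and on drift being unaffected by effort. It would be useful to know what replaces a constant threshold when repeated harms escalate the standard, or when moderation slows its erosion.

\section{Ethical Considerations}
The theorem describes how a cost-minimizing platform responds to a given standard in a stylized model. It says nothing about which speech should be restricted, and it is not an argument for imposing excessive standards.

\begin{thebibliography}{9}
\bibitem{APZ} K.~Avrachenkov, A.~Piunovskiy, and Y.~Zhang. Threshold structure of optimal policies in restart POMDPs. arXiv:2608.10936, 2026.
\bibitem{Blackwell} D.~Blackwell. Discounted dynamic programming. \emph{Annals of Mathematical Statistics} 36:226--235, 1965.
\bibitem{Cohen} M.~A. Cohen. Optimal enforcement strategy to prevent oil spills: An application of a principal-agent model with moral hazard. \emph{Journal of Law and Economics} 30:23--51, 1987.
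\bibitem{Harrington} W.~Harrington. Enforcement leverage when penalties are restricted. \emph{Journal of Public Economics} 37:29--53, 1988.
\bibitem{KL} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{Proceedings of ICML}, 2002.
\bibitem{Khan} S.~Khan. \emph{Disinformation, Stochastic Harm, and Costly Effort: A Principal-Agent Analysis of Regulating Social Media Platforms}. MSc thesis, University of Alberta, 2022.
\bibitem{KW} S.~Khan and J.~R. Wright. Disinformation, stochastic harm, and costly effort: A principal-agent analysis of regulating social media platforms. arXiv:2106.09847, 2021; version dated June 2022.
\bibitem{Puterman} M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\end{thebibliography}

\appendix
\section{Appendix}

Each result is restated before its proof.

\bellman*
\begin{proof}
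Under any strategy, the states $s_t$ and efforts $a_t$ satisfy
\[
-c(a_t)+\gamma\,\E[v_\pi(s_{t+1})\mid s_0,a_0,\dots,s_t,a_t]=q_\pi(s_t,a_t)\le v_\pi(s_t).
\]
Multiply by $\gamma^t$, take expectations, and sum over $t$. The bounded terms in $v_\pi$ telescope, so the strategy earns at most $v_\pi(s_0)$. If a policy $\sigma$ is also optimal, then $v_\sigma=v_\pi$. Hence $q_\pi(s,\sigma(s))=q_\sigma(s,\sigma(s))=v_\pi(s)$, and $\sigma(s)$ is a maximizer too.
\end{proof}

\mainthm*
\begin{proof}
Put $m(e)=-c'(e)/(\gamma h'(e))$. This function is positive, continuous, and strictly increasing, because $c'>0$ strictly increases and $-h'>0$ does not increase.

\medskip\noindent\textbf{The threshold.}
Let $\tau\in[e_0,e_h]$. Started from any state $s\le\tau$, the policy $\pi^\tau$ exerts $\tau$ until the first harm and then continues from $e_h$. This description does not involve $s$, so
\begin{equation}
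\label{eq:flat}
v_{\pi^\tau}(s)=v_{\pi^\tau}(e_0)\qquad\text{for all states } s\le\tau .
\end{equation}
The inequality defining $\hat e$ therefore reads $\Delta(\tau)\ge m(\tau)$, where $\Delta(\tau)=v_{\pi^\tau}(e_0)-v_{\pi^\tau}(e_h)$. The function $\Delta$ is continuous, since $v_{\pi^\tau}=(I-\gamma P_\tau)^{-1}r_\tau$ and the transition matrix $P_\tau$ and reward vector $r_\tau$ of $\pi^\tau$ are continuous in $\tau$. Also $\Delta(e_h)=0<m(e_h)$ by~\eqref{eq:flat}. So either $\Delta(\hat e)=m(\hat e)$, or the set is empty, in which case $\hat e=e_0$ and $\Delta(\hat e)<m(\hat e)$. Either way,
\begin{equation}
\label{eq:sign}
\Delta(\hat e)-m(e)\quad\text{is positive for } e_0\le e<\hat e \text{ and negative for } e>\hat e .
\end{equation}

From now on $v$, $q$, and $d$ refer to $\pi^{\hat e}$. Differentiating~\eqref{eq:q} gives
\begin{equation}
\label{eq:deriv}
\frac{\partial q}{\partial e}(s,e)=\gamma\,|h'(e)|\,\bigl[d(s)-v(e_h)-m(e)\bigr].
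\end{equation}

\noindent\textbf{States $s\le\hat e$.}
Here $d(s)=v(e_0)$ by~\eqref{eq:flat}, so the bracket in~\eqref{eq:deriv} equals $\Delta(\hat e)-m(e)$. By~\eqref{eq:sign}, $\hat e$ is the unique maximizer of $q(s,\cdot)$. In particular, $v(e_0)\ge q(e_0,a)$ for every effort $a\ge e_0$.

\medskip\noindent\textbf{No state is worth more than $e_0$.}
Let $M=\max_s v(s)-v(e_0)\ge0$. For any state $s$, the effort $a=\pi^{\hat e}(s)$ is also permitted at $e_0$, so
\begin{equation}
\label{eq:copy}
v(s)-v(e_0)\;\le\; q(s,a)-q(e_0,a)\;=\;\gamma(1-h(a))\bigl(d(s)-v(e_0)\bigr)\;\le\;\gamma M .
\end{equation}
Thus $M\le\gamma M$, which forces $M=0$. Hence $d(s)\le v(e_0)$ for every $s$.

\medskip\noindent\textbf{States $s>\hat e$.}
For $e\ge s$, the bracket in~\eqref{eq:deriv} is now at most $\Delta(\hat e)-m(e)$, which is negative by~\eqref{eq:sign}. So $s$ is the unique maximizer of $q(s,\cdot)$ over the permitted efforts.

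\medskip
In every state the unique maximizer is $\max\{\hat e,s\}$, and Lemma~\ref{lem:bellman} applies.
\end{proof}

\fines*
\begin{proof}
The policy $\pi^{\hat e}$ pays no fines, so $v$, $q$, and $d$ can be kept as above. We first show that $v$ is nonincreasing. If it is not, take the lowest state $s$ with $v(s)>v(u)$, where $u=\chi(s)$. Then $d(s)\le v(s)$ and $d(u)\ge v(u)$. The effort $a=\pi^{\hat e}(s)$ exceeds $u$, so $v(u)\ge q(u,a)$ by the preceding proof. This gives the contradiction
\[
0<v(s)-v(u)\le\gamma(1-h(a))\bigl(d(s)-d(u)\bigr)\le\gamma\bigl(v(s)-v(u)\bigr).
\]

It follows that $d(s)\ge v(e_h)$ for every $s$. For $e<s$ we then have
\[
q(s,e)-f(s,e)-q(s,s)=\bigl[c(s)-c(e)-f(s,e)\bigr]-\gamma\bigl(h(e)-h(s)\bigr)\bigl(d(s)-v(e_h)\bigr)\le0 .
\]
Since $q(s,s)\le v(s)$, no violation is a profitable one-period deviation. Efforts $e\ge s$ were treated in Theorem~\ref{thm:main}. Lemma~\ref{lem:bellman}, whose proof is unchanged with $c+f$ in place of $c$, completes the argument.
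\end{proof}

\end{document}
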